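\documentclass[11pt,letterpaper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\WN}{\mathrm{WN}}
\newcommand{\tPhi}{\widetilde{\Phi}}
\newcommand{\bZ}{\bar{Z}}

\title{Dynamic factor and VARMA models:\\
a short proof of the reduced-rank representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of a theorem of Bhamidi, Patel and Pipiras: VAR$(p)$
factors observed with white noise form a VARMA$(p,p)$ series, whose moving
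average part has reduced rank, has maximal error covariance, and is the limit of
the innovations algorithm. Existence, convergence and maximality are all
obtained from one Pythagorean identity, applied to a Gram--Schmidt expansion
with $p+1$ terms. The reduced rank is obtained by rotating coordinates. Neither
spectral theory nor the Wold decomposition is needed.
\end{abstract}

\section{Introduction}

Consider a $d$-vector series $\{X_t\}_{t\in\mathbb Z}$ generated by the dynamic
factor model (DFM)
\begin{equation}\label{DFM}
X_t=\Lambda f_t+\epsilon_t,\qquad f_t=\sum_{i=1}^p\Phi_i f_{t-i}+\eta_t .
\end{equation}
Here $\Lambda$ is a $d\times r$ matrix, $p\ge0$, and the factors $\{f_t\}$ form
a zero mean stationary vector autoregression (VAR). The series
$\{\eta_t\}\sim\WN(0,\Sigma_\eta)$ and $\{\epsilon_t\}\sim\WN(0,\Sigma_\epsilon)$
are white noises, and $\{\epsilon_t\}$ is uncorrelated with $\{f_t\}$ at all
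lags.

VAR factors are known to make $\{X_t\}$ a vector autoregressive moving average
(VARMA) series; see e.g.\ \citet{DS}. \citet[Theorem 5.1]{BPP} established a
precise form of this fact. There is a representation
\begin{equation}\label{VARMA}
X_t=\sum_{i=1}^p\tPhi_iX_{t-i}+\zeta_t+\sum_{i=1}^p\Theta_i\zeta_{t-i},
\qquad \{\zeta_t\}\sim\WN(0,\Sigma_\zeta),
\end{equation}
in which the vector moving average (VMA) parameters are the limits of the
innovations algorithm, $\Sigma_\zeta$ is as large as possible, and everything
can be computed in dimension $r$. Their proof checks a log-integrability
condition on a spectral density and invokes the Wold decomposition to get a VMA
of infinite order. It then identifies the coefficients as limits, truncates the
series by an induction, quotes maximality from \citet{Roz}, and verifies the
reduced-rank form by substitution into nonlinear matrix equations.

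In this paper, we prove the whole theorem using only least squares with finitely
many regressors and the completeness of $L^2$. The point is that the
Gram--Schmidt expansion underlying the innovations algorithm already has the
shape of a VMA$(p)$, so it suffices to let its $p+1$ terms converge. A single
identity (Lemma \ref{lem-P}) is used three times: to show that the algorithm is
well defined, that it converges, and that its limit is maximal. The reduced rank
holds at every step of the algorithm, which is block diagonal in suitable
coordinates. The ingredients are classical, and are credited in Sections
\ref{s-red} and \ref{s-connections}. Our contribution is the arrangement that
makes the other steps unnecessary.

Section \ref{s-prelim} sets up the VMA component and the algorithm. Section
\ref{s-red} treats the rank, and Section \ref{s-VMA} treats existence,
convergence and maximality. The theorem is assembled in Section \ref{s-main},
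where a few consequences are also recorded. Section \ref{s-concl} sums up. The
two proofs on which the theorem rests are in Appendices \ref{a-red} and
\ref{a-VMA}.

\section{Preliminaries}\label{s-prelim}

\subsection{Normalization and Notation}

As in the theorem of \citet{BPP}, we assume throughout that
\begin{equation}\label{norm}
\Sigma_\epsilon=I_d,\qquad \Lambda'\Lambda=dI_r .
\end{equation}
Thus $Q:=\Lambda/\sqrt d$ has orthonormal columns. All random vectors have zero
mean and finite second moments. We write $\Var u=\E uu'$, and $u\perp v$ if
$\E uv'=0$. For symmetric matrices, $M\ge N$ means that $M-N$ is positive
semidefinite.

\subsection{VAR and VMA Components}

Put $\tPhi_i=Q\Phi_iQ'=\frac1d\Lambda\Phi_i\Lambda'$. Since
$\tPhi_i\Lambda=\Lambda\Phi_i$, the model \eqref{DFM} gives
\begin{equation}\label{Z}
Z_t:=X_t-\sum_{i=1}^p\tPhi_iX_{t-i}
=\Lambda\eta_t+\epsilon_t-\sum_{i=1}^p\tPhi_i\epsilon_{t-i}.
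\end{equation}
The white noises $\{\eta_t\}$ and $\{\epsilon_t\}$ are uncorrelated, because
$\eta_t$ is a linear function of the factors. Hence
\begin{equation}\label{pcorr}
Z_t\perp Z_s\quad\text{whenever } t-s>p .
\end{equation}
Let $\Gamma_Z(h)=\E Z_{t+h}Z_t'$ be the autocovariance function (ACVF). A
VMA$(p)$ series with error covariance $S$ and coefficients
$B_0=I_d,B_1,\dots,B_p$ has this ACVF exactly when
\begin{equation}\label{system}
\Gamma_Z(h)=\sum_{i=0}^{p-h}B_{i+h}SB_i',\qquad h=0,\dots,p .
\end{equation}
This is the system (2.13)--(2.14) of \citet{BPP}. Its unknowns are the
covariance matrix $S\ge0$ and the matrices $B_1,\dots,B_p$.

\subsection{Innovations Algorithm}

We recall the algorithm \citep[Section 11.4]{BD} together with its derivation.
For a stationary series $\{Y_t\}$ and $n\ge0$, let
\[
e_{t,n}=Y_t-\sum_{k=1}^nA_{n,k}Y_{t-k},\qquad
e_{t,n}\perp Y_{t-1},\dots,Y_{t-n},
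\]
be the least squares residual of $Y_t$ on its $n$ predecessors, and let
$\Sigma_n=\Var e_{t,n}$. The normal equations for the $A_{n,k}$ involve only
$\Gamma_Y$. So $\Sigma_n$ is determined by $\Gamma_Y$ and does not depend on
$t$.

The vectors $e_{t-n,0},e_{t-n+1,1},\dots,e_{t,n}$ are the block Gram--Schmidt
orthogonalization of $Y_{t-n},\dots,Y_t$. Therefore, if all the $\Sigma_k$ are
invertible,
\begin{equation}\label{GS}
Y_t=e_{t,n}+\sum_{j=1}^n\Theta_{n,j}\,e_{t-j,n-j},\qquad
\Theta_{n,j}=\E\big(Y_te_{t-j,n-j}'\big)\Sigma_{n-j}^{-1},
\end{equation}
where $\Theta_{n,j}$ is again determined by $\Gamma_Y$. Set $\Theta_{n,0}=I$.
For $0\le k\le n$, expanding $Y_n$ and $Y_k$ in the uncorrelated vectors
$e_{j,j}$ gives
$\Gamma_Y(n-k)=\sum_{j=0}^k\Theta_{n,n-j}\Sigma_j\Theta_{k,k-j}'$. Isolating the
term $j=k$ yields the innovations algorithm:
\begin{equation}\label{IA}
\begin{split}
\Theta_{n,n-k}&=\Big(\Gamma_Y(n-k)-\sum_{j=0}^{k-1}
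\Theta_{n,n-j}\Sigma_j\Theta_{k,k-j}'\Big)\Sigma_k^{-1},\qquad 0\le k<n,\\
\Sigma_n&=\Gamma_Y(0)-\sum_{j=0}^{n-1}\Theta_{n,n-j}\Sigma_j\Theta_{n,n-j}' .
\end{split}
\end{equation}
We write $\Sigma_n^Y$ and $\Theta_{n,j}^Y$ when the series has to be named.

\section{Dimension Reduction of Innovations Algorithm}\label{s-red}

Define the $r$-vector series
\begin{equation}\label{Zbar}
\bZ_t:=Q'Z_t=\frac1{\sqrt d}\Lambda'Z_t
=\sqrt d\,\eta_t+Q'\epsilon_t-\sum_{i=1}^p\Phi_iQ'\epsilon_{t-i}.
\end{equation}
The part of $Z_t$ orthogonal to the columns of $Q$ is a white noise uncorrelated
with $\{\bZ_t\}$, so the algorithm has nothing to do there. This splitting is
the one used by \citet{JK} to collapse the observation vector in the Kalman
filter. It gives the following result, proved in Appendix \ref{a-red}.

\begin{thm}\label{thm-red}
If all the matrices $\Sigma_n^Z$ are invertible, then so are all the
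$\Sigma_n^{\bZ}$, and
\begin{equation}\label{red}
\Sigma_n^Z=I_d+Q\big(\Sigma_n^{\bZ}-I_r\big)Q',\qquad
\Theta_{n,j}^Z=Q\,\Theta_{n,j}^{\bZ}\,Q',\quad j=1,\dots,n .
\end{equation}
\end{thm}

\section{VMA Representation}\label{s-VMA}

\subsection{Existence, Convergence and Maximality}

Suppose that a summand $u$ of $Y_t$ is uncorrelated with the rest of $Y_t$ and
with the regressors. Then the regression cannot remove it, and it stays in the
residual. The next lemma says this quantitatively.

\begin{lem}\label{lem-P}
Let $\{Y_t\}$ be stationary. If a random vector $u$ is uncorrelated with
$Y_t-u$ and with $Y_{t-1},\dots,Y_{t-n}$, then
\begin{equation}\label{P}
\Sigma_n-\Var u=\Var(e_{t,n}-u)\ge0 .
\end{equation}
\end{lem}

We apply the lemma with three choices of $u$: the current shock
$\Lambda\eta_t+\epsilon_t$, the residual of a longer regression, and the noise
of a competing VMA. They lead to the three parts of the next theorem. Both proofs
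are in Appendix \ref{a-VMA}.

\begin{thm}\label{thm-VMA}
The following hold for the series $\{Z_t\}$ in \eqref{Z}.
\begin{enumerate}
\item $\Sigma_n^Z\ge I_d+\Lambda\Sigma_\eta\Lambda'$ for all $n$. In
particular, $\Sigma_n^Z$ is invertible.
\item The limits $\Sigma_\zeta=\lim_n\Sigma_n^Z$ and
$\Theta_i=\lim_n\Theta_{n,i}^Z$ exist, and there is
$\{\zeta_t\}\sim\WN(0,\Sigma_\zeta)$ such that
\begin{equation}\label{VMA}
Z_t=\zeta_t+\sum_{i=1}^p\Theta_i\zeta_{t-i}.
\end{equation}
Each $\zeta_t$ is an $L^2$ limit of linear functions of $Z_t,Z_{t-1},\dots$.
\item $(\Sigma_\zeta,\Theta_1,\dots,\Theta_p)$ solves \eqref{system}, and
$\Sigma_\zeta\ge S$ for every solution $(S,B_1,\dots,B_p)$.
\end{enumerate}
\end{thm}

\subsection{Connections to Earlier Proofs}\label{s-connections}

That a series satisfying \eqref{pcorr} is a moving average of order $p$ is
classical. See \citet{ASW} and \citet[Proposition 3.2.1]{BD} for Hilbert space
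treatments in dimension one, and \citet{Lut} for linear transformations of
vector moving averages. The projection proof in \citet{BD} is the shortest one
that we know, and the closest to ours. It projects on the infinite past,
approximates this projection by finite ones, and splits the closed span of the
past in order to discard its remote part. It yields existence only. To reach
Theorem \ref{thm-VMA} from there, one must still show that $\Sigma_\zeta$ is
nonsingular, identify the limit of \eqref{IA}, and prove maximality. In Appendix
\ref{a-VMA}, existence is not a separate step: \eqref{VMA} is the limit of
\eqref{GS}. The remaining three facts (nonsingularity, convergence of the
residuals and maximality) are instances of \eqref{P}. The passage from
convergence of the residuals to convergence of $\Theta_{n,j}$ is as in
\citet[Appendix B]{BPP}.

In matrix analysis, solvability of \eqref{system} is the matrix
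Fej\'er--Riesz theorem, of which \citet{Eph} gives an elementary proof by
complex analysis. The recursion \eqref{IA} is the Cholesky factorization of a
block Toeplitz matrix. Its use for solving \eqref{system} is the method of
\citet{Bau}, developed for matrices by \citet{Ris} and \citet{YK}; see
\citet{KCK} for its relation to nonlinear matrix equations. The inequality in
\eqref{P} is the extremal property of Schur complements, on which \citet{DW}
base a proof of the operator Fej\'er--Riesz theorem that builds the coefficients
one at a time. These works concern the factorization of the ACVF, after which
the noise $\{\zeta_t\}$ would still have to be constructed. We use none of the
results mentioned in this subsection.

\section{VARMA Representation of DFM}\label{s-main}

\subsection{Main Result}

Combining \eqref{Z} with Theorem \ref{thm-VMA} gives \eqref{VARMA} and the
claims about limits and maximality. By part 1 of that theorem, \eqref{red}
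holds. Since $Q'Q=I_r$, it implies
\[
\Sigma_n^{\bZ}=Q'\Sigma_n^ZQ\to Q'\Sigma_\zeta Q=:I_r+U,\qquad
\Theta_{n,i}^{\bZ}=Q'\Theta_{n,i}^ZQ\to Q'\Theta_iQ=:V_i ,
\]
and $I_r+U\ge I_r$ because $\Sigma_\zeta\ge I_d$. Letting $n\to\infty$ in
\eqref{red} now gives $\Sigma_\zeta=I_d+QUQ'$ and $\Theta_i=QV_iQ'$. Finally,
multiplying \eqref{VMA} by $Q'$ gives
$\bZ_t=Q'\zeta_t+\sum_{i=1}^pV_iQ'\zeta_{t-i}$, where
$\{Q'\zeta_t\}\sim\WN(0,I_r+U)$. This proves the theorem.

\begin{thm}[\citealp{BPP}, Theorem 5.1]\label{thm-main}
Let $\{X_t\}$ follow the DFM \eqref{DFM} with the normalization \eqref{norm}.
\begin{enumerate}
\item The VARMA$(p,p)$ equation \eqref{VARMA} holds with
\[
\tPhi_i=\frac1d\Lambda\Phi_i\Lambda',\qquad
\Sigma_\zeta=\lim_{n\to\infty}\Sigma_n^Z,\qquad
\Theta_i=\lim_{n\to\infty}\Theta_{n,i}^Z .
\]
The matrices $\Sigma_\zeta,\Theta_1,\dots,\Theta_p$ solve \eqref{system}, and
this solution is maximal: $\Sigma_\zeta\ge S$ for every solution
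$(S,B_1,\dots,B_p)$.
\item For $\bZ_t=\frac1{\sqrt d}\Lambda'Z_t$, the $r\times r$ limits
$U=\lim_n\Sigma_n^{\bZ}-I_r$ and $V_i=\lim_n\Theta_{n,i}^{\bZ}$ exist, $I_r+U$
is symmetric positive definite, and
\begin{equation}\label{lowrank}
\Sigma_\zeta=I_d+\frac1d\Lambda U\Lambda',\qquad
\Theta_i=\frac1d\Lambda V_i\Lambda',\quad i=1,\dots,p .
\end{equation}
Moreover, $\{\bZ_t\}$ is a VMA$(p)$ series with coefficients $V_1,\dots,V_p$ and
error covariance $I_r+U$.
\end{enumerate}
\end{thm}

\begin{rem}
\citet{BPP} write the ordering in the definition of maximality with a strict
sign. It has to be read as $\ge$, even when comparing distinct solutions. For
example, let $r=p=1<d$, $\Phi_1\ne0$ and $\Sigma_\eta>0$. Replacing
$(1+U,V_1)$ by $((1+U)V_1^2,1/V_1)$ in \eqref{lowrank} gives a second solution
of \eqref{system}, and the two covariances differ by a multiple of the singular
matrix $\Lambda\Lambda'$.
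\end{rem}

\subsection{Forecasting}

The same argument applies to $\{X_t\}$ itself. Lemma \ref{lem-P} with
$u=\epsilon_t$ gives $\Sigma_n^X\ge I_d$. The proof of Theorem \ref{thm-red}
then goes through with $X_t$ and $W_t=Q'X_t=\sqrt d\,f_t+Q'\epsilon_t$ in place
of $Z_t$ and $\bZ_t$. Hence
\[
\Sigma_n^X=I_d+Q\big(\Sigma_n^W-I_r\big)Q',\qquad
\Theta_{n,j}^X=Q\,\Theta_{n,j}^W\,Q',\quad j=1,\dots,n .
\]
This is Theorem 5.4 of \citet{BPP}, which is proved there by a separate series
of inductions.

\subsection{Bounds, Invertibility and Uniqueness}

The following complements are not needed for Theorem \ref{thm-main}. They are
proved in Appendix \ref{a-cor}. Write $\Theta(z)=I_d+\sum_{i=1}^p\Theta_iz^i$
and $\Phi(z)=I_r-\sum_{i=1}^p\Phi_iz^i$.

\begin{cor}\label{cor}
In the setting of Theorem \ref{thm-main}:
\begin{enumerate}
\item $d\Sigma_\eta\le U\le d\Sigma_\eta+\sum_{i=1}^p\Phi_i\Phi_i'$.
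\item $\det\Theta(z)\ne0$ if $|z|<1$, and also if $|z|=1$ and $\det\Phi(z)\ne0$.
\item If \eqref{system} holds with $S$ merely symmetric, then $S$ is positive
definite, so that $S\le\Sigma_\zeta$. If $S=\Sigma_\zeta$, then $B_i=\Theta_i$
for all $i$.
\end{enumerate}
\end{cor}

By part 1, the matrix $U$ of the maximal solution never has a negative
eigenvalue. For fixed $\Phi_i$ and fixed nonsingular $\Sigma_\eta$, it is
positive definite and of order $d$. This order was anticipated, on heuristic and
numerical grounds, in Section 3.2 of \citet{BPP}.

\section{Conclusions}\label{s-concl}

We have derived the VARMA$(p,p)$ representation of the DFM from two
observations about the innovations algorithm for $\{Z_t\}$. First, its
Gram--Schmidt expansion has $p+1$ terms, and the identity \eqref{P} shows that
they converge and that the limit is maximal. Second, the algorithm is block
diagonal in coordinates adapted to the loadings, which accounts for the reduced
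rank of both the VMA coefficients and the forecasting coefficients. The proof
requires no condition on the roots of $\det\Phi(z)$ and allows $\Sigma_\eta$ to
be singular.

\appendix

\section{Proof of Theorem \ref{thm-red}}\label{a-red}

Complete $Q$ to an orthogonal matrix $O=[\,Q\ \ R\,]$, with $R$ absent if $r=d$.
As $R'Q=0$, we have $R'Z_t=R'\epsilon_t$ by \eqref{Z}. This is a
$\WN(0,I_{d-r})$ series, and it is uncorrelated with $\{\bZ_t\}$ by
\eqref{Zbar}. Thus
\[
O'\Gamma_Z(h)O=\diag\big(\Gamma_{\bZ}(h),\,1_{\{h=0\}}I_{d-r}\big).
\]
The recursion \eqref{IA} is built from sums, differences, products, transposes
and inverses. Each of these commutes with $M\mapsto O'MO$ and acts block by
block on block diagonal matrices. In the white noise block, \eqref{IA} returns
$\Sigma_n=I_{d-r}$ and $\Theta_{n,j}=0$ for $j\ge1$. Hence
\[
O'\Sigma_n^ZO=\diag\big(\Sigma_n^{\bZ},I_{d-r}\big),\qquad
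O'\Theta_{n,j}^ZO=\diag\big(\Theta_{n,j}^{\bZ},0\big),
\]
each $\Sigma_n^{\bZ}$ being invertible because $\Sigma_n^Z$ is. Since
$RR'=I_d-QQ'$, this is \eqref{red}. \hfill$\blacksquare$

\section{Proofs of Lemma \ref{lem-P} and Theorem \ref{thm-VMA}}\label{a-VMA}

\textit{Proof of Lemma \ref{lem-P}}: The vector $e_{t,n}-u$ is a linear function
of $Y_t-u,Y_{t-1},\dots,Y_{t-n}$, so it is uncorrelated with $u$. Hence
$\Var e_{t,n}=\Var u+\Var(e_{t,n}-u)$. \hfill$\blacksquare$

\bigskip\noindent
\textit{Proof of Theorem \ref{thm-VMA}}: Below, $e_{t,n}$, $\Sigma_n$ and
$\Theta_{n,j}$ refer to $\{Z_t\}$.

\smallskip
1. By \eqref{Z}, $u=\Lambda\eta_t+\epsilon_t$ is uncorrelated with $Z_t-u$ and
with $Z_s$ for $s<t$. Lemma \ref{lem-P} gives
$\Sigma_n\ge\Var u=I_d+\Lambda\Sigma_\eta\Lambda'$. In particular, \eqref{GS}
and \eqref{IA} hold for $\{Z_t\}$.

\smallskip
2. For $m\ge n$, the residual $u=e_{t,m}$ is uncorrelated with
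$Z_{t-1},\dots,Z_{t-m}$, and hence with their linear function $Z_t-u$. Taking
traces in Lemma \ref{lem-P},
\[
\E\|e_{t,n}-e_{t,m}\|^2=\tr\Sigma_n-\tr\Sigma_m .
\]
So the nonnegative sequence $\tr\Sigma_n$ is nonincreasing, hence convergent,
and $(e_{t,n})_n$ is Cauchy in $L^2$. Let $\zeta_t$ be its limit. Then
$\Var\zeta_t=\lim_n\Sigma_n=:\Sigma_\zeta\ge I_d$. For $j\ge1$, letting
$n\to\infty$ in $e_{t,n}\perp e_{t-j,n-j}$ gives $\zeta_t\perp\zeta_{t-j}$. Thus
$\{\zeta_t\}\sim\WN(0,\Sigma_\zeta)$. Also,
\[
\Theta_{n,j}=\E\big(Z_te_{t-j,n-j}'\big)\Sigma_{n-j}^{-1}
\;\longrightarrow\;\E\big(Z_t\zeta_{t-j}'\big)\Sigma_\zeta^{-1}=:\Theta_j .
\]
For $j>p$ we have $Z_t\perp e_{t-j,n-j}$ by \eqref{pcorr}, so $\Theta_{n,j}=0$.
For $n\ge p$, the expansion \eqref{GS} therefore reads
\[
Z_t=e_{t,n}+\sum_{j=1}^p\Theta_{n,j}\,e_{t-j,n-j},
\]
and letting $n\to\infty$ gives \eqref{VMA}.

\smallskip
3. Taking autocovariances in \eqref{VMA} shows that
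$(\Sigma_\zeta,\Theta_1,\dots,\Theta_p)$ solves \eqref{system}. Given any
solution $(S,B_1,\dots,B_p)$, take i.i.d.\ $N(0,S)$ vectors $\xi_t$ on some
probability space and set $Y_t=\xi_t+\sum_{i=1}^pB_i\xi_{t-i}$. Then
$\Gamma_Y=\Gamma_Z$, so $\Sigma_n^Y=\Sigma_n$. Lemma \ref{lem-P}, applied to
$\{Y_t\}$ with $u=\xi_t$, gives $\Sigma_n\ge S$ for all $n$. Hence
$\Sigma_\zeta\ge S$. \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor}}\label{a-cor}

1. By Theorem \ref{thm-VMA} and \eqref{system} with $h=0$,
\[
I_d+\Lambda\Sigma_\eta\Lambda'\le\Sigma_\zeta\le\Gamma_Z(0)
=I_d+\Lambda\Sigma_\eta\Lambda'+\sum_{i=1}^pQ\Phi_i\Phi_i'Q' .
\]
Multiply by $Q'$ on the left and by $Q$ on the right.

\smallskip
2. Suppose that $|z|<1$ and $\Theta(z)v=0$ with $v\in\mathbb C^d$. The series
$w=\sum_{k\ge0}z^k\zeta_{-k}'\Sigma_\zeta^{-1}v$ converges in $L^2$, and
$\E\zeta_{-k}w=z^kv$ for $k\ge0$. By \eqref{VMA}, $\E Z_{-k}w=z^k\Theta(z)v=0$
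for all $k\ge0$. As $\zeta_0$ is a limit of linear functions of these $Z_{-k}$,
we get $v=\E\zeta_0w=0$.

Now let $|z|=1$, and let \eqref{system} hold with $S$ symmetric. Put
$B(z)=\sum_{i=0}^pB_iz^i$ and $\tPhi(z)=I_d-\sum_{i=1}^p\tPhi_iz^i$. Computing
$\sum_h\Gamma_Z(h)z^h$ from \eqref{system} and from \eqref{Z} gives
\begin{equation}\label{circle}
B(z)SB(z)^*=\Lambda\Sigma_\eta\Lambda'+\tPhi(z)\tPhi(z)^* .
\end{equation}
Since $O'\tPhi(z)O=\diag(\Phi(z),I_{d-r})$, the right side is positive definite
when $\det\Phi(z)\ne0$. In that case $B(z)$ is invertible. This applies in
particular to $B(z)=\Theta(z)$.

\smallskip
3. The polynomial $\det\Phi(z)$ equals $1$ at $z=0$, so it is nonzero at some
point of the unit circle. At that point, \eqref{circle} shows that $S$ is
positive definite. Suppose that $S=\Sigma_\zeta$. Let $\{Y_t\}$ and $\{\xi_t\}$
be as in Appendix \ref{a-VMA}, and let $e^Y_{t,n}$ be the residuals of
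$\{Y_t\}$. By \eqref{P}, $\Var(e^Y_{t,n}-\xi_t)=\Sigma_n^Z-S\to0$. Then
\eqref{GS} gives $\Theta_i=\lim_n\Theta_{n,i}^Y=\E(Y_t\xi_{t-i}')S^{-1}=B_i$.
\hfill$\blacksquare$

\end{document}
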